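# Optimal Cumulative Incidence Estimation in Biobank Studies: Efficiency, Simultaneous Inference and Exact Rates Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biobanks enroll people who are alive at some age in a window $[R_L,R_U]$, and they record diagnoses made both before and after enrollment. Zucker and Gorfine (2026) proposed a kernel-based estimator of the cumulative incidence function (CIF) for this design, with a pointwise limit theorem under smoothness conditions. We construct an estimator that needs no smoothness and converges weakly as a process. It attains the semiparametric efficiency bound whenever an explicit integral is finite, and its variance can be smaller than that of the kernel estimator by an arbitrarily large factor. When the integral diverges, root-$n$ estimation is impossible, and we find the optimal rate. If the recruitment and death densities are positive at $R_L$, this rate is $(\log n/n)^{1/2}$, and the same estimator attains the optimal constant. One simultaneous confidence band is valid in both the root-$n$ and the logarithmic case.

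**Keywords:** Illness-death model, delayed entry, prevalent cases, semiparametric efficiency, minimax rate, confidence band

## 1. Introduction

### 1.1. Setup and Related Works

We study how accurately the incidence of a disease can be estimated from a biobank cohort. In the illness-death model, a person dies at age $T_2$ and may first be diagnosed at an age $T_1<T_2$. If there is no diagnosis, $T_1=\infty$. Recruitment begins at age $R_L$, so the estimand is
$$G_1(t)=\Pr(T_1\le t\mid T_2>R_L),\qquad t\in[0,\tau],$$
where $\tau$ is a fixed age that some participants reach under observation. The sample is left truncated by death and right censored. The age at diagnosis is recorded even for prevalent cases, who were diagnosed before recruitment.

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, discards prevalent cases. Chang and Tzeng (2006), Vakulenko-Lagun et al. (2017) and Gorfine et al. (2025) use them, but put mass only on people whose death is observed. Gorfine et al. (2025) also study their estimator as a process, but it is biased when many cases outlive the follow-up.

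The closest work is Zucker and Gorfine (2026), hereafter ZG, who weight every observed case. Their Theorem 1 states an i.i.d. representation and asymptotic normality at one fixed age. It requires a post-diagnosis hazard that is twice differentiable in the age at diagnosis, an onset density that is differentiable and bounded below, and an undersmoothed bandwidth. It does not address process convergence, the validity of confidence bands, or optimality.

Efficiency under left truncation was studied by Wang et al. (2024) and Morenz et al. (2024) for a lifetime with baseline covariates. Their results do not apply here, because $T_1$ is known at baseline for some people, revealed later for others, and censored for the rest. For a single truncated lifetime, the role of an integrability condition at the left endpoint is classical (Woodroofe, 1985; Keiding and Gill, 1990; Stute and Wang, 2008).

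Our construction draws on several known ideas. The initial estimator is that of Gorfine et al. (2025) with the survivors at $\tau$ added. It is a delayed-entry version of the marked product-limit estimator of Huang and Louis (1998). Recovering information from censored records by augmentation goes back to Robins and Rotnitzky (1992), and ridge regularization of a continuum of moment conditions to Carrasco and Florens (2000). The proofs use the residual operator of Ritov and Wellner (1988) and Efron and Johnstone (1990). The band uses Gaussian multipliers as in Lin (1997).

### 1.2. Contributions

1. We give an estimator that converges weakly on $[0,\tau]$ and attains the efficiency bound (Theorem 1(a)). No densities need exist, and the length of follow-up may depend on the recruitment age.
2. We find the optimal rate for any behavior of the recruitment distribution near $R_L$ (Theorem 2), and the optimal constant in the logarithmic case (Theorem 1(b)). This also shows that the theorem of ZG needs an additional hypothesis.
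3. We prove the validity of confidence intervals and a simultaneous band that do not require knowing whether the rate is root-$n$ or logarithmic (Theorem 3).
4. We quantify the inefficiency of the ZG estimator (Proposition 1).

## 2. CIF Estimators

### 2.1. Preliminaries

Let $R$ be the age at recruitment and $C=R+W$ the age at censoring. We write $\Pr$ for probabilities in the population alive at $R_L$. We write $P$ and $E$ for probabilities and expectations given recruitment, that is, given $R<T_2$. The data are $n$ independent records $O=(R,V_1,V_2,\delta_1,\delta_2)$ drawn from $P$, where
$$V_2=T_2\wedge C,\quad V_1=T_1\wedge V_2,\quad \delta_1=I(T_1\le V_2),\quad \delta_2=I(T_2\le C).$$

We stop each life at $\tau$. Put $T=T_2\wedge\tau$, and let $A=T_1$ if $T_1\le T$ and $A=\infty$ otherwise. Let $F$ be the population law of $X=(A,T)$, with generic point $x=(a,u)$. In integrals over $x$, functions of age are evaluated at $u$. With $\psi_t(x)=I(a\le t)$ we have $G_1(t)=\int\psi_t\,dF$. Define
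$$V=T\wedge C,\quad \Delta=I(T\le C),\quad S(u)=\Pr(T\ge u),\quad \gamma(u)=\frac{\Pr(R<u)}{\Pr(R<T_2)}.$$
A record with $\Delta=1$ reveals $X$, and we call it complete. We use the following assumptions.

**A1.** $(R,C)$ is independent of $(T_1,T_2)$, with $C>R$ and $R\le R_U<\tau$. The left endpoint of the support of $R$ is $R_L$. Neither $T_1$ nor $T_2$ has a finite atom, and $S(\tau)>0$.

**A2.** For some $\kappa<\infty$, $\Pr(R<u)\le\kappa\Pr(R<u\le C)$ for all $u\le\tau$.

**A3.** $\int\{\gamma(u)^{-1/2}+\Pr(C<u)\gamma(u)^{-2}\}\,dF<\infty$.

ZG take $W$ independent of $R$ with $\Pr(W\ge\tau-R_L)>0$, which implies A2. Given A1 and A2, each of the following cases implies A3.

**Case I.** $\mathcal J=\int\gamma^{-1}dF<\infty$.

**Case II.** There are $\rho,\mu>0$ and a continuous function $\pi$ such that, as $\epsilon\downarrow0$,
$$\gamma(R_L+\epsilon)\sim\rho\epsilon,\qquad \Pr(T_2\le R_L+\epsilon)\sim\mu\epsilon,\qquad \Pr(C<R_L+\epsilon)=O(\epsilon^2),$$
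and $\Pr(T_1\le t\mid T_2\le R_L+\epsilon)\to\pi(t)$ for each $t$.

Case I holds, for example, if a positive fraction of people is recruited at age $R_L$. Case II holds in the setting of ZG if the densities are continuous up to age $R_L$ and those of $R$ and $T_2$ are positive there. In Case II, $\mathcal J=\infty$.

### 2.2. The Estimator of Zucker and Gorfine

For $W$ independent of $R$, ZG propose
$$\widehat G_1^{ZG}(t)=\frac1n\sum_{i=1}^n\frac{\delta_{1i}I(V_{1i}\le t)}{\widehat B(V_{1i})},\qquad 
\widehat B(v)=\frac1n\sum_{j=1}^n\frac{\widehat S_{T_2|T_1}(R_j|v)\,\widehat S_W((v-R_j)_+)}{\widehat S_{T_2}(R_j)}.$$
Here $\widehat S_{T_2}$ and $\widehat S_W$ are product-limit estimators, and $\widehat S_{T_2|T_1}$ is a kernel estimator of the conditional survival function. We write $B$ for the population version of $\widehat B$, which ZG assume is bounded away from zero.

### 2.3. The Proposed Estimator

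Throughout, $0/0=0$. Put
$$\widehat y(u)=\frac1n\sum_i I(R_i<u\le V_i),\qquad 
\widehat S(u)=\prod_{v<u}\Big\{1-\frac{\sum_i\Delta_iI(V_i=v)}{n\widehat y(v)}\Big\}.$$
Let $\widehat F$ give mass $\widehat S(V_i)/\{n\widehat y(V_i)\}$ to $X_i$ for each complete record. Define
$$\widetilde G_1(t)=\widehat F(A\le t),\qquad \widehat e_s(u)=\frac{\widehat F(A\le s,\,T\ge u)}{\widehat S(u)},\qquad 
\widehat r_i(s)=\delta_{1i}I(V_{1i}\le s)-\widehat e_s(V_i).$$

The initial estimator $\widetilde G_1$ ignores diagnoses in incomplete records. We collect that information in the discrepancies
$$Z_n(s,v)=\frac1n\sum_i(1-\Delta_i)I(V_i>v)\,\widehat r_i(s),\qquad (s,v)\in\mathcal D=\{0\le s\le v\le\tau\}.$$
Each discrepancy estimates zero, and we subtract from $\widetilde G_1$ the combination that best predicts its error. To find this combination, define
$$\widehat b_v(u)=\frac1n\sum_j(1-\Delta_j)I(v<V_j<u)\frac{\widehat S(u)}{\widehat S(V_j)},\qquad \widehat w_v=\widehat b_v/\widehat y,$$
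$$\widehat D_i(t)=\Delta_i\widehat r_i(t)\frac{\widehat S(V_i)}{\widehat y(V_i)},\qquad 
\widehat z_i(s,v)=\widehat r_i(s)\{(1-\Delta_i)I(V_i>v)-\Delta_i\widehat w_v(V_i)\}.$$
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathcal D)$ with Lebesgue measure. The proposed estimator is
$$\widehat G_1(t)=\widetilde G_1(t)-\langle\widehat\beta_t,Z_n\rangle,\qquad
\widehat\beta_t=\arg\min_\beta\Big[\frac1n\sum_i\{\widehat D_i(t)-\langle\beta,\widehat z_i\rangle\}^2+\lambda_n\|\beta\|^2\Big].\tag{1}$$
The penalty is any deterministic sequence satisfying

**A4.** $\lambda_n\to0$ and $\liminf n^{1/5}\lambda_n>0$.

The computation is finite dimensional. Let $\mathbf Z$ be the matrix with entries $n^{-1}\langle\widehat z_i,\widehat z_j\rangle$. The residuals $\widehat U_i(t)=\widehat D_i(t)-\langle\widehat\beta_t,\widehat z_i\rangle$ satisfy
$$(\widehat U_i(t))_{i\le n}=\lambda_n(\mathbf Z+\lambda_n\mathbf I)^{-1}(\widehat D_i(t))_{i\le n},\qquad 
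\widehat\beta_t=\frac1{n\lambda_n}\sum_i\widehat U_i(t)\widehat z_i.\tag{2}$$

Below, $\rightsquigarrow$ denotes weak convergence in $\ell^\infty[0,\tau]$, and $\mathbb G$ is a centered Gaussian process with continuous paths and covariance $\Gamma$.

**Theorem 1.** *Under A1–A4, for each $t\in[0,\tau]$,*
$$\widehat G_1(t)-G_1(t)=\frac1n\sum_{i=1}^nU_i(t)+o_P(n^{-1/2}),\tag{3}$$
*where the $U_i(t)$, defined in (S.6), are i.i.d. with mean zero and do not depend on $\lambda_n$.*

*(a) In Case I, $\sqrt n(\widehat G_1-G_1)\rightsquigarrow\mathbb G$ with $\Gamma(s,t)=E\{U(s)U(t)\}$. The variable $U(t)$ is the efficient influence function, and $\widehat G_1$ is regular and asymptotically efficient in $\ell^\infty[0,\tau]$. This holds both when the joint law of $(R,W)$ is unspecified and when $W$ is known to be independent of $R$.*

*(b) In Case II, $\sqrt{n/\log n}\,(\widehat G_1-G_1)\rightsquigarrow\mathbb G$ with*
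$$\Gamma(s,t)=\frac{\mu}{2\rho}\{\pi(s\wedge t)-\pi(s)G_1(t)-G_1(s)\pi(t)+G_1(s)G_1(t)\}.\tag{4}$$
*This limit is optimal in the following sense. If $0<G_1(t)<1$, there are laws $P_{n,\theta}$, $\theta\in\mathbb R$, with CIFs $G_{n,\theta}$, obtained by multiplying the law of $(T_1,T_2)$ by factors tending uniformly to one, such that*
$$\sup_{\mathcal I\text{ finite}}\liminf_n\max_{\theta\in\mathcal I}E_{n,\theta}\,\ell\Big(\sqrt{n/\log n}\,|\check G_n-G_{n,\theta}(t)|\Big)\ge E\,\ell(|\mathbb G(t)|)\tag{5}$$
*for every estimator $\check G_n$ and every bounded, continuous, nondecreasing loss $\ell$. Equality holds for $\check G_n=\widehat G_1(t)$.*

The next theorem gives the optimal rate with no integrability condition. For a set $\mathcal E$ of values of $X$ with $F(\mathcal E)>0$, define
$$r_n(\mathcal E)=\inf_{\eta>0}\Big[F(\mathcal E\cap\{\gamma\le\eta\})+\Big(\frac1n\int_{\mathcal E\cap\{\gamma>\eta\}}\frac{dF}{\gamma}\Big)^{1/2}\Big].$$
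Write $r_n$ when $\mathcal E$ is the whole space. Let $\Theta(\mathcal E)$ consist of the measurable functions $f$ with $|f|\le1/2$ that vanish off $\mathcal E$. Let $P_f$ be the law of a record after the law of $(T_1,T_2)$ is reweighted in proportion to $1+f(X)$, with the population law of $(R,C)$ unchanged. Denote the resulting CIF by $G_f$.

**Theorem 2.** *Assume A1 and A2.*

*(a) For each $t$, $\widetilde G_1(t)-G_1(t)=O_P(r_n)$. If A3 and A4 also hold, then $\sup_t|\widehat G_1(t)-G_1(t)|=O_P(r_n)$.*

*(b) Let $0<G_1(t)<1$. There is $c>0$ such that, for every $\mathcal E$ and every estimator sequence $\check G_n$, some fixed $f\in\Theta(\mathcal E)$ satisfies*
$$\limsup_nP_f\{|\check G_n-G_f(t)|>c\,r_n(\mathcal E)\}\ge1/4.$$

*(c) The sequence $\sqrt n\,r_n(\mathcal E)$ is bounded if $\int_{\mathcal E}\gamma^{-1}dF<\infty$, and tends to infinity otherwise.*

Thus $\mathcal J<\infty$ is necessary and sufficient for root-$n$ estimation throughout such a neighborhood of $P$. As an example, suppose $\gamma(R_L+\epsilon)\asymp\epsilon^k$ and $\Pr(T_2\le R_L+\epsilon)\asymp\epsilon$. Then $r_n$ has order $n^{-1/2}$ for $k<1$, $(\log n/n)^{1/2}$ for $k=1$, and $n^{-1/(1+k)}$ for $k>1$.

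Theorem 2 also shows that Theorem 1 of ZG needs a further hypothesis. Their assumptions give $R$ a bounded density, so $\gamma(R_L+\epsilon)=O(\epsilon)$. Let $\mathcal E$ be the event of death before $\tau$ without disease, and suppose such deaths have a density bounded below just above $R_L$. Then $\int_{\mathcal E}\gamma^{-1}dF=\infty$. Each $P_f$ still satisfies their assumptions, because the law of $T_2$ given a finite $T_1$ is unchanged and the onset density changes only by a constant factor. Root-$n$ consistency therefore fails at some law satisfying those assumptions. The step of their proof that fails is the use of standard product-limit rates near $R_L$, where the probability of being at risk tends to zero. If that probability is bounded below on $(R_L,\tau]$, Case I applies.

## 3. CIF Pointwise Confidence Intervals and Simultaneous Confidence Band

Inference uses the residuals in (2), with no refitting. Put $\widehat\sigma^2(t)=n^{-1}\sum_i\widehat U_i(t)^2$. Let $\omega_1,\dots,\omega_n$ be independent standard normal variables, independent of the data. Let $\widehat q_\alpha$ be the conditional $(1-\alpha)$ quantile of $\sup_t|n^{-1/2}\sum_i\omega_i\widehat U_i(t)|$.

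**Theorem 3.** *Assume A1, A2, A4, and either Case I or Case II. If $0<G_1(t)<1$, then $\sqrt n\{\widehat G_1(t)-G_1(t)\}/\widehat\sigma(t)\to N(0,1)$ in distribution. If $G_1(\tau)>0$, then*
$$P\big\{|\widehat G_1(t)-G_1(t)|\le\widehat q_\alpha/\sqrt n\ \text{ for all }t\in[0,\tau]\big\}\to1-\alpha.$$

In Case II, $\widehat\sigma$ and $\widehat q_\alpha$ grow like $\sqrt{\log n}$, so the same formulas serve in both cases.

## 4. Comparison with the Kernel Estimator

Suppose that $W$ is independent of $R$ and has hazard $\lambda_W$. Define
$$M_W(s)=I(W\le s,\delta_2=0)-\int_0^sI(V_2-R\ge s')\lambda_W(s')\,ds',\qquad
\varphi(s)=\frac{E\{\delta_1I(R+s\le T_1\le t)/B(T_1)\}}{P(V_2-R\ge s)}.$$
The influence function $U^{ZG}(t)$ given by ZG is a sum of five terms. The third is $\int\varphi\,dM_W$, up to sign. The other four depend only on the record up to age $R_U\vee T_1$.

**Proposition 1.** *Assume A1, A2 and Case I.*

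*(a) We have*
$$E\{U^{ZG}(t)-U(t)\}^2\ge\int\varphi(s)^2\,P(R_U\vee T_1<R+s\le V)\,\lambda_W(s)\,ds.$$

*(b) Over laws that also satisfy the assumptions of ZG, the ratio of the asymptotic variance of $\widehat G_1^{ZG}(t)$ to that of $\widehat G_1(t)$ is unbounded.*

Whenever the bound in (a) is positive, $U^{ZG}(t)$ is not the efficient influence function. For a regular estimator with influence function $U^{ZG}(t)$, the left side equals the excess variance. For example, let $R$ have a positive density on $[40,69]$, let $W$ be uniform on $[11,15]$, and let $\tau=80$. If $(T_1,T_2)$ has a positive density on $\{t_1<t_2\}$, the bound is positive for every $t\in(51,80]$.

## 5. Concluding Remarks

Optimal estimation of the CIF requires no smoothness of survival as a function of the age at diagnosis. The attainable rate is determined by how many of the youngest participants are under observation when deaths begin. In Case II the constant $\mu/\rho$ is small when mortality at $R_L$ is low, so the logarithm may be hard to detect numerically.

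Our results are asymptotic, and we have not studied how to choose $\lambda_n$ in finite samples. Outside Cases I and II we obtain the optimal rate, but neither an optimal constant nor a confidence band.

---

# Supplementary Material

## S1. Proof of Theorem 1

### Preliminaries

We write $K$ for a generic constant, $\mathbb P_n$ for the sample average, and $Fh=\int h\,dF$. Let $\nu(dc)=\Pr(C\in dc)/\Pr(R<T_2)$ on $(R_L,\tau)$, so that $P(\Delta=0,V\in dc)=S(c)\nu(dc)$. Define
$$\bar\nu(u)=\nu((R_L,u)),\qquad Y(u)=I(R<u\le V),\qquad y=EY=S(\gamma-\bar\nu),$$
$$b_v(u)=S(u)\nu((v,u)),\qquad w_v=b_v/y.$$

The measure $\Lambda(dx)=F(dx)/S(u)$ is finite. Let $N$ put mass $\Delta$ at $X$, and let $M=N-Y\Lambda$. Let $\widehat N$ and $\widehat M$ be their sample averages, and put $\widehat\Lambda=\widehat N/\widehat y$. Then $\widehat F=\widehat S\widehat\Lambda$ and $\widehat M=\widehat y(\widehat\Lambda-\Lambda)$. If $\widehat y(\tau)>0$, then $\widehat F$ is a probability measure with $\widehat F(T\ge u)=\widehat S(u)$.

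We use the filtration that reveals every $(R_i,C_i)$ at the outset and reveals $X_i$ at age $T_i$. Given $(R_i,C_i)$, the law of $X_i$ is $F(\cdot\mid T>R_i)$, so $N_i$ has compensator $Y_i\Lambda$. The processes $\widehat y$, $\widehat S$ and $\widehat b_v$ are predictable. Given the past, the jumps of different $M_i$ at $\tau$ are independent. Hence, for predictable $H(x)$,
$$E\Big(\int H\,d\widehat M\Big)^2\le\frac1nE\int H^2\widehat y\,d\Lambda,\qquad E\int|H|\,d\widehat\Lambda\le E\int|H|\,d\Lambda.\tag{S.1}$$
Call $f$ *centered* if $\int_{u=\tau}f\,dF=0$. The first inequality is an equality for deterministic centered $H$.

We often apply (S.1) when only $|H|\le O_P(1)h$ is known, with $h$ deterministic. We then truncate $H$ at $\pm Kh$. This preserves predictability and, for large $K$, changes the integral with arbitrarily small probability.

For integrable $\psi$, put $e_\psi(u)=E_F\{\psi(X)\mid T\ge u\}$ and $\psi^\circ=\psi-e_\psi$. Abbreviate $e_{\psi_t}$ to $e_t$. Define
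$$D(t)=\int\psi_t^\circ\frac Sy\,dM,\qquad z(s,v)=(1-\Delta)I(V>v)\{\psi_s(X)-e_s(V)\}-\int\psi_s^\circ w_v\,dM,$$
$$\Sigma=E(z\otimes z),\qquad \chi_t(s,v)=-\int\psi_t^\circ\psi_s^\circ w_vS\,d\Lambda.$$
Here $\Sigma$ is the operator $\beta\mapsto E(\langle\beta,z\rangle z)$ on $L_2(\mathcal D)$.

### Consequences of the Assumptions

By A1 and A2, $y>0$ on $(R_L,\tau]$ and
$$y\le\gamma\le Ky,\qquad\bar\nu\le Ky,\qquad0\le w_v\le K.\tag{S.2}$$
Thus $z$ is bounded, $E|D(t)|\le2$, and both have mean zero. Under A3, $\int y^{-1/2}d\Lambda<\infty$. Therefore, as $\eta\downarrow0$,
$$\Lambda(y\le\eta)=o(\eta^{1/2}),\qquad\int_{y>\eta}y^{-p}\,d\Lambda=O(\eta^{1/2-p})\quad(p\ge1/2).\tag{S.3}$$

### Supporting Propositions

**Proposition S1.** *Let $\psi$ be $F$-integrable and $h$ bounded.*

*(a) $\psi^\circ$ is centered, and $e_\psi(c')-e_\psi(c)=-\int_{c\le u\le c'}\psi^\circ d\Lambda$ for $c\le c'\le\tau$.*

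*(b) If $\widehat y(\tau)>0$, then $\int_{u\ge c}\{\psi-e_\psi(c)\}\,d\widehat F=\int_{u\ge c}\psi^\circ\widehat S\,d(\widehat\Lambda-\Lambda)$.*

*(c) $F(\psi^\circ h^\circ)=\operatorname{Cov}_F(\psi,h)$.*

*(d) Every bounded centered function equals $h^\circ$ for some bounded $h$.*

*Proof.* The functions $S$ and $Se_\psi$ are continuous and of bounded variation on $[R_L,\tau]$. The quotient rule gives (a), since the atom at $\tau$ contributes zero by the definition of $e_\psi(\tau)$.

For a finite signed measure $F'$, put $S'(u)=F'(T\ge u)$. By (a) and Fubini's theorem,
$$\int_{u\ge c}\{\psi-e_\psi(c)\}\,dF'=\int_{u\ge c}\psi^\circ\,(dF'-S'd\Lambda).$$
Taking $F'=\widehat F$ gives (b). Taking $F'=hF$ and $c=R_L$ gives (c).

For (d), given $f$, let $\Phi(c)=\int_{u\le c}f\,d\Lambda$, which is continuous, and let $h=f-\Phi$. Fubini's theorem gives $e_h=-\Phi$, so $h^\circ=f$. ∎

We next describe the tangent space. Let $a_c=a$ if $a\le c$, and $a_c=\infty$ otherwise. Let $\mathcal Q$ be the Hilbert space of functions $q(x,c)$ that depend only on $(a_c,c)$ and satisfy
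$$E_F\{q(X,c)I(T>c)\}=0\ \ \nu\text{-a.e.},\qquad \|q\|_{\mathcal Q}^2=\int E_F\{q(X,c)^2I(T>c)\}\,\nu(dc)<\infty.$$
Let $\mathcal H$ consist of the variables
$$\phi=\int f\,dM+(1-\Delta)q(X,C),\qquad f\in L_2(y\Lambda)\text{ centered},\quad q\in\mathcal Q.$$
Each $\phi$ is a function of the record, and $E(\phi\mid R,C)=0$. On $\{\Delta=0\}$ the first summand is a function of $(R,C)$, so the two summands are orthogonal. Thus
$$E\phi^2=\int f^2y\,d\Lambda+\|q\|_{\mathcal Q}^2=E(\phi^*)^2,\qquad\text{where }\phi^*=\Delta f(X)+(1-\Delta)q(X,C).\tag{S.4}$$
In particular, $\mathcal H$ is closed in $L_2(P)$.

For bounded $h$, define the score $\dot\ell h=E\{h(X)\mid O\}-e_h(R)$. Proposition S1(a) gives
$$\dot\ell h=\int h^\circ dM+(1-\Delta)q_h(X,C),\qquad q_h(x,c)=E_F(h\mid A_c=a_c,T>c)-e_h(c).\tag{S.5}$$
Let $\mathcal T\subset\mathcal H$ be the closure of the set of these scores. Let $\mathcal Z$ be the closure of $\{\langle\beta,z\rangle:\beta\in L_2(\mathcal D)\}$.

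**Proposition S2.** *Assume A1–A3.*

*(a) $\mathcal H$ is the orthogonal sum of $\mathcal T$ and $\mathcal Z$.*

*(b) There are $g_t\in\mathcal Z$, with $g_0=0$, and a continuous nondecreasing function $m$ such that $E(g_tz)=\chi_t$ and $E(g_t-g_s)^2\le m(t)-m(s)$ for $s\le t$. In Case I, $g_t$ is the projection of $D(t)$ on $\mathcal Z$.*

*Proof.* For $q\in\mathcal Q$, put
$$\xi_q(x)=\int_{c<u}q(x,c)\,\nu(dc),\qquad \bar q(x)^2=\int_{c<u}q(x,c)^2\,\nu(dc).$$
Then $F\xi_q=0$, $F\bar q^2=\|q\|_{\mathcal Q}^2$ and $|\xi_q|\le\bar\nu^{1/2}\bar q$. By the mean-zero condition on $q$, the ages $c\ge u$ contribute nothing to $e_{\xi_q}(u)$, so
$$S(u)e_{\xi_q}(u)=\int_{c<u}E_F\{q(X,c)I(T\ge u)\}\,\nu(dc).$$
The Cauchy–Schwarz inequality now gives $|\xi_q^\circ|\le\bar\nu^{1/2}(\bar q+K\|q\|_{\mathcal Q})$. Define
$$z[q]=(1-\Delta)q(X,C)-\int\xi_q^\circ\frac Sy\,dM.$$
By (S.2) and (S.4), $\|q\|_{\mathcal Q}^2\le Ez[q]^2\le K\|q\|_{\mathcal Q}^2$. Hence $z[\mathcal Q]$ is closed.

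We claim that $z[\mathcal Q]=\mathcal Z$. For $q=q_{s,v}=I(c>v)\{\psi_s(x)-e_s(c)\}$, the formulas above give $\xi_q^\circ=\psi_s^\circ\,\nu((v,u))$. Hence $z[q_{s,v}]=z(s,v)$. It remains to show that $q=0$ if $q$ is orthogonal to $q_{s,v}$ for almost all $(s,v)\in\mathcal D$.

By right continuity, such a $q$ satisfies $E\{(1-\Delta)q(X,C)I(A\le s,C>v)\}=0$ for all $s<v$. The sets $\{A\le s,C>v\}$ form a $\pi$-system generating the Borel subsets of $\{A<C\}$, and countably many of them cover that set. So $q=0$ on $\{A<C\}$. The event $\{A=C\}$ is null. On $\{A>C\}$, $q$ is a function of $C$ alone, and the mean-zero condition forces it to vanish. This proves the claim.

(a) By (S.4), (S.5) and Proposition S1(c),
$$E(z[q]\,\dot\ell h)=F(\xi_qh)-F(\xi_q^\circ h^\circ)=0.$$
Conversely, let $\phi\in\mathcal H$, with second component $q$, be orthogonal to $\mathcal T$. Then $\phi-z[q]=\int f\,dM$ for some centered $f$, and $\int fh^\circ y\,d\Lambda=0$ for all bounded $h$. Proposition S1(d) gives $f=0$, so $\phi\in\mathcal Z$.

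(b) Define a linear functional on $\mathcal Z$ by $l_t(z[q])=-\int\psi_t^\circ\xi_q^\circ(S/y)\,dF$. For $s\le t$ we have $(\psi_t^\circ-\psi_s^\circ)^2\le(\psi_t+e_t)-(\psi_s+e_s)$. The bound on $\xi_q^\circ$ and the Cauchy–Schwarz inequality therefore give
$$|(l_t-l_s)(z[q])|^2\le\{m(t)-m(s)\}\,Ez[q]^2,\qquad m(t)=K\int(\psi_t+e_t)\,\bar\nu y^{-2}\,dF.$$
The function $m$ is finite by A3 and continuous by A1. Let $g_t$ be the Riesz representer of $l_t$. Taking $q=q_{s,v}$ gives $E(g_tz)=\chi_t$. In Case I, $D(t)\in\mathcal H$ and $l_t(\phi)=E\{D(t)\phi\}$, so $g_t$ is the projection. ∎

The influence function in Theorem 1 is
$$U(t)=D(t)-g_t.\tag{S.6}$$

The next bound follows the Rademacher–Menshov argument.

**Proposition S3.** *Let $f_t$ be either $\psi_t$ or $e_t$, and let $H$ be predictable. Then, for $n\ge2$,*
$$E\sup_{t,c}\Big(\int_{u\le c}f_tH\,d\widehat M\Big)^2\le K(\log n)^2Q,\qquad Q=\frac1nE\int H^2\widehat y\,d\Lambda.$$

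*Proof.* The functions $f_t\in[0,1]$ increase with $t$, and $\int f_t\,d\Lambda$ is continuous in $t$ and vanishes at zero. Choose $2^k\in[n,2n)$ and a grid $0=t_0\le\dots\le t_{2^k}=\tau$ such that each $p_j=f_{t_j}-f_{t_{j-1}}$ has $\int p_j\,d\Lambda\le K/n$.

For any nonnegative deterministic functions $p'_l$ with sum at most one, Doob's inequality and (S.1) give
$$\sum_lE\sup_c\Big(\int_{u\le c}p'_lH\,d\widehat M\Big)^2\le4Q.$$
Each $f_{t_j}$ is a sum of dyadic blocks of the $p_l$, with at most one block from each of $k+1$ levels. The supremum over the grid therefore has second moment at most $4(k+1)^2Q$.

For $t\in[t_{j-1},t_j]$,
$$\Big|\int_{u\le c}(f_t-f_{t_{j-1}})H\,d\widehat M\Big|\le\int p_j|H|\,d\widehat M+2\int p_j|H|\widehat y\,d\Lambda.$$
The maximum over $j$ of the first term has second moment at most $4Q$. The square of the second term is at most $Kn^{-1}\int H^2\widehat y\,d\Lambda$. ∎

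Put
$$\epsilon_n=n^{-1/3}\log n,\qquad\mathcal B=\{y\le n^{-2/3}\},\qquad k_n(u)=\epsilon_n+\Big\{\frac{\log n}{ny(u)}\Big\}^{1/2}.$$
Under A3, $\int k_n\,d\Lambda=O(\epsilon_n)$ and $\int k_n^2y\,d\Lambda=O(\epsilon_n^2)$. Also $k_n\to0$ uniformly off $\mathcal B$.

**Proposition S4.** *Assume A1–A3. With probability tending to one, $\widehat N(\mathcal B)=0$ and $\widehat y+\sup_v\widehat b_v\le Kn^{-2/3}$ on $\mathcal B$. For uniformly bounded predictable $H$, and $f_t$ equal to $\psi_t$, $e_t$ or $1$,*
$$\sup_{t,c}\Big|\int_{u\le c}f_tH\,d(\widehat\Lambda-\Lambda)\Big|=O_P(\epsilon_n).\tag{S.7}$$
*If $H$ also depends on $(s,v)$, the same bound holds for the $L_2(\mathcal D)$ norm of the left side. Moreover,*
$$\sup|\widehat S-S|+\sup_{t,u}|\widehat e_t(u)-e_t(u)|=O_P(\epsilon_n),\tag{S.8}$$
$$|\widehat y/y-1|+\sup_v|\widehat w_v-w_v|\le O_P(1)\,k_n\quad\text{uniformly off }\mathcal B.\tag{S.9}$$

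*Proof.* By (S.3), $E\{n\widehat N(\mathcal B)\}\le n^{1/3}\Lambda(\mathcal B)\to0$.

For a Vapnik–Chervonenkis class of sets $\mathcal S$, the bound
$$|(\mathbb P_n-P)\mathcal S|\le K\{(P\mathcal S\,\log n/n)^{1/2}+\log n/n\}$$
holds simultaneously over the class with probability tending to one (Boucheron et al., 2005, Theorem 5.1). Apply it to the sets $\{R<u\le V\}$ and $\{\Delta=0,V\in\mathcal I\}$, where $\mathcal I$ is an interval. By (S.2), for all $u$,
$$|\widehat y(u)-y(u)|+\sup_{\mathcal I\subset(R_L,u)}|(\mathbb P_n-P)(\Delta=0,V\in\mathcal I)|\le K\Big[\Big\{\frac{y(u)\log n}n\Big\}^{1/2}+\frac{\log n}n\Big].\tag{S.10}$$
Since $\widehat b_v(u)\le\mathbb P_n(\Delta=0,V<u)$, this gives the bounds on $\mathcal B$. It also gives the bound for $\widehat y/y$ in (S.9).

Let $J=I(y>n^{-2/3},\ \widehat y\ge y/2)$. With probability tending to one, $\widehat\Lambda-\Lambda=J\widehat M/\widehat y-I_{\mathcal B}\Lambda$. By (S.3), $\Lambda(\mathcal B)=o(n^{-1/3})$ and $\int J\widehat y^{-1}d\Lambda\le Kn^{1/3}$. Proposition S3, or Doob's inequality when $f_t=1$, gives (S.7). Fubini's theorem gives its $L_2(\mathcal D)$ version.

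Apply Proposition S1(b) to the function $I(u\ge c)$ over the whole range, and then to $\psi_t$. This gives
$$\widehat S(c)-S(c)=-S(c)\int_{u<c}\frac{\widehat S}S\,d(\widehat\Lambda-\Lambda),\qquad
\widehat S(c)\{\widehat e_t(c)-e_t(c)\}=\int_{u\ge c}\psi_t^\circ\widehat S\,d(\widehat\Lambda-\Lambda).\tag{S.11}$$
So (S.8) follows from (S.7).

Finally, let $u\notin\mathcal B$. Replacing $\widehat S$ by $S$ in $\widehat b_v(u)$ costs $O_P(\epsilon_n)y(u)$. The resulting average has the monotone weight $S(u)/S(\cdot)\le1$. By (S.10), it differs from $b_v(u)$ by at most $K\{y(u)\log n/n\}^{1/2}$. Dividing by $\widehat y$ and using $w_v\le K$ proves (S.9). ∎

**Proposition S5.** *Assume A1–A3. Put $\widehat\Sigma=\mathbb P_n(\widehat z\otimes\widehat z)$ and $\widehat\chi_t=\mathbb P_n\{\widehat D(t)\widehat z\}$, and define $z^*$ by (S.4). Then*

*(a) $\sup_t|\widetilde G_1(t)-G_1(t)-\mathbb P_nD(t)|=o_P(n^{-1/2})$;*

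*(b) $\|Z_n-\mathbb P_nz\|=O_P(n^{-1/2}\epsilon_n)$;*

*(c) $(\mathbb P_n\|\widehat z-z^*\|^2)^{1/2}+\|\widehat\Sigma-\Sigma\|_{\rm op}+\sup_t\|\widehat\chi_t-\chi_t\|=O_P(\epsilon_n)$.*

*Proof.* (a) By Proposition S1(b), the remainder is $\int\psi_t^\circ\{\widehat S\,d(\widehat\Lambda-\Lambda)-(S/y)\,d\widehat M\}$. Split the integral at $\mathcal B'=\{y\le n^{-1/2}\}$.

Off $\mathcal B'$, the measure in braces is $H\,d\widehat M$, where $H=\widehat S/\widehat y-S/y$ satisfies $|H|\le O_P(1)k_n/y$. By (S.3), $\int_{y>n^{-1/2}}k_n^2y^{-1}d\Lambda=O(n^{-1/4}\log n)$. By Proposition S3, this part is $O_P(n^{-5/8}\log^{3/2}n)$ uniformly in $t$.

On $\mathcal B'$, write the measure as
$$\widehat S(1-\widehat y/y)\,d(\widehat\Lambda-\Lambda)+(\widehat S-S)\,y^{-1}d\widehat M.$$
We have $E|1-\widehat y/y|\le(ny)^{-1/2}$. By (S.1), the first term has expected total variation at most $2n^{-1/2}\int_{\mathcal B'}y^{-1/2}d\Lambda=o(n^{-1/2})$. The second has total variation $O_P\{\epsilon_n\Lambda(\mathcal B')\}=o_P(\epsilon_nn^{-1/4})$, which is also $o_P(n^{-1/2})$.

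(b) Substitute the second identity of (S.11) into $Z_n$, and exchange the sum and the integral. Almost surely, neither $\widehat\Lambda$ nor $\Lambda$ charges the censoring age of an incomplete record. Hence
$$Z_n(s,v)=\mathbb P_n\big[(1-\Delta)I(V>v)\{\psi_s(X)-e_s(V)\}\big]-\int\psi_s^\circ\widehat b_v\,d(\widehat\Lambda-\Lambda).$$
Therefore, with probability tending to one,
$$(\mathbb P_nz-Z_n)(s,v)=\int_{\mathcal B^c}\psi_s^\circ(\widehat w_v-w_v)\,d\widehat M-\int_{\mathcal B}\psi_s^\circ(\widehat b_v-w_v\widehat y)\,d\Lambda.$$
By (S.1), (S.9) and Fubini's theorem, the first term has norm $O_P(n^{-1/2}\epsilon_n)$. The second is bounded by $Kn^{-2/3}\Lambda(\mathcal B)=o(n^{-1})$.

(c) Proposition S4 gives $\|\widehat z_i-z_i^*\|\le O_P(1)\{\epsilon_n+\Delta_ik_n(V_i)\}$ uniformly in $i$. Since $E\{\Delta k_n(V)^2\}=O(\epsilon_n^2)$, the first bound follows.

By (S.4), $\Sigma=E(z^*\otimes z^*)$. Since $z^*$ is bounded, $\mathbb P_n(z^*\otimes z^*)-\Sigma$ has Hilbert–Schmidt norm $O_P(n^{-1/2})$. This gives the second bound.

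For the third bound, note that
$$\widehat\chi_t(s,v)=-\int(\psi_t-\widehat e_t)(\psi_s-\widehat e_s)\,\widehat w_v\widehat S\,d\widehat\Lambda.$$
Removing the hats from the integrand costs $O_P(1)\int k_n\,d\widehat\Lambda=O_P(\epsilon_n)$. Now apply (S.7) with $H=\psi_s^\circ w_vS$. ∎

### Main Proof of Theorem 1

*Step 1: the representation.* Let $\mathcal A\beta=\langle\beta,z\rangle$. This is a bounded operator from $L_2(\mathcal D)$ into $\mathcal Z$ with dense range. We have $\Sigma=\mathcal A^*\mathcal A$ and $\chi_t=\mathcal A^*g_t$. Put $\beta_t=(\Sigma+\lambda_n)^{-1}\chi_t$, so that $\mathcal A\beta_t=\mathcal A\mathcal A^*(\mathcal A\mathcal A^*+\lambda_n)^{-1}g_t$. With $\|\cdot\|_2$ denoting the $L_2(P)$ norm, the spectral theorem gives
$$\|\beta_t-\beta_s\|\le\lambda_n^{-1/2}\|g_t-g_s\|_2,\quad\|\mathcal A(\beta_t-\beta_s)\|_2\le\|g_t-g_s\|_2,\quad\|\mathcal A\beta_t-g_t\|_2\to0.\tag{S.12}$$
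In particular, $\sup_t\|\beta_t\|\le K\lambda_n^{-1/2}$. The normal equations for (1) give
$$\widehat\beta_t-\beta_t=(\widehat\Sigma+\lambda_n)^{-1}\{\widehat\chi_t-\chi_t-(\widehat\Sigma-\Sigma)\beta_t\}.$$
By Proposition S5(c) and A4,
$$\sup_t\|\widehat\beta_t-\beta_t\|=O_P(\epsilon_n\lambda_n^{-3/2})=O_P(n^{-1/30}\log n).$$
Also $\|Z_n\|=O_P(n^{-1/2})$, by Proposition S5(b) and the boundedness of $z$. Parts (a) and (b) of that proposition now give
$$\sup_t\big|\widehat G_1(t)-G_1(t)-\mathbb P_nD(t)+n^{-1/2}\Xi_n(t)\big|=o_P(n^{-1/2}),\qquad\Xi_n(t)=\sqrt n\,\mathbb P_n\mathcal A\beta_t.\tag{S.13}$$
Together with the last statement in (S.12), this proves (3).

*Step 2: tightness of the correction.* The process $\Xi_n$ has continuous paths, and $\Xi_n(0)=0$. By (S.12) and the boundedness of $z$,
$$E\{\Xi_n(t)-\Xi_n(s)\}^4\le\Big(3+\frac K{n\lambda_n}\Big)\|g_t-g_s\|_2^4\le K\{m(t)-m(s)\}^2.$$
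Such a bound, with $m$ continuous and nondecreasing, implies tightness in $C[0,\tau]$ (Billingsley, 1968, Theorem 12.3).

*Step 3: weak convergence.* For a set $\mathcal C$ of ages with $\int_{\mathcal C}y^{-1}d\Lambda<\infty$, put
$$D_{\mathcal C}(t)=\int_{\mathcal C}\psi_t^\circ\frac Sy\,dM,\qquad m_{\mathcal C}(t)=\int_{\mathcal C}(\psi_t+e_t)\,y^{-1}d\Lambda.$$
Bound $|dM|$ by $dN+Yd\Lambda$, and use $(\int fY\,d\Lambda)^2\le K\int f^2Y\,d\Lambda$. Since $\psi_t$ and $e_t$ are monotone in $t$, we obtain
$$E\sup_t|D(t)-D_{\mathcal C}(t)|\le2F(\mathcal C^c),\qquad E\sup_{s\le t\le s'}|D_{\mathcal C}(t)-D_{\mathcal C}(s)|^2\le K\{m_{\mathcal C}(s')-m_{\mathcal C}(s)\}.\tag{S.14}$$
The function $m_{\mathcal C}$ is continuous. Hence the class $\{D_{\mathcal C}(t)\}$ is covered by $1+Km_{\mathcal C}(\tau)/\epsilon^2$ brackets of $L_2$ size $\epsilon$, and its envelope has second moment at most $Km_{\mathcal C}(\tau)$.

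In Case I, take $\mathcal C$ to contain all ages. The bracketing integral is finite, so $\{D(t)\}$ is a Donsker class. By (S.13) and Step 2, $\sqrt n(\widehat G_1-G_1)$ is asymptotically tight with continuous limit paths. Its finite-dimensional limits follow from (3).

In Case II, take $\mathcal C=\{u>u_n\}$ with $u_n=R_L+n^{-1/2}(\log n)^{-1/4}$. Then $F(\mathcal C^c)=o(n^{-1/2})$. By (S.13), (S.14) and Step 2, it suffices to study $\sqrt{n/\log n}\,\mathbb P_nD_{\mathcal C}$.

We have $y(R_L+\epsilon)\sim\rho\epsilon$ and $-\log(u_n-R_L)\sim\frac12\log n$. Suppose $f$ is bounded and $\epsilon^{-1}\int_{u\le R_L+\epsilon}f\,dF\to f_0$. Integration by parts against $1/(u-R_L)$ then gives
$$\frac1{\log n}\int_{u>u_n}\frac fy\,dF\to\frac{f_0}{2\rho}.\tag{S.15}$$
As $u\downarrow R_L$, $S(u)\to1$ and $e_t(u)\to G_1(t)$. Hence $E\{D_{\mathcal C}(s)D_{\mathcal C}(t)\}/\log n$ converges to (4). Likewise $m_{\mathcal C}/\log n\to\mu(\pi+G_1)/(2\rho)$. This convergence is uniform, because the functions are monotone and the limit is continuous.

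The classes $\{D_{\mathcal C}(t)/\sqrt{\log n}\}$ therefore have convergent covariances, asymptotically equicontinuous $L_2$ increments, and bracketing numbers at most $1+K/\epsilon^2$. Their envelopes are bounded in $L_2$ and are at most $K\sqrt n(\log n)^{-1/4}$, so the Lindeberg condition holds. These are the hypotheses of the bracketing central limit theorem for classes changing with $n$ (van der Vaart, 1998, Theorem 19.28). The convergence in (b) follows.

*Step 4: efficiency in Case I.* Perturb the population laws of $(T_1,T_2)$ and $(R,C)$ in bounded directions $h$ and $k$. The derivative of $G_1(t)$ is $\operatorname{Cov}(\psi_t,h)$ in the population, and the score of a record is $E(h+k\mid O)$ minus a constant.

Each $\phi\in\mathcal H$ is a function of $O$, is also a function of $(X,R,C)$, and has $E(\phi\mid R,C)=0$. Its covariance with the score is thus $E(\phi h)$. Neither this covariance nor the derivative changes if $h$ is replaced by its conditional mean given $X$. For $h=h(X)$, Propositions S2(a) and S1(c) give
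$$E\{U(t)h\}=E\{U(t)\dot\ell h\}=E\{D(t)\dot\ell h\}=F(\psi_t^\circ h^\circ)=\operatorname{Cov}_F(\psi_t,h).$$
So $U(t)$ is a gradient.

By Proposition S2, $U(t)\in\mathcal T$. The choice $k=-e_h(R)$ produces the score $\dot\ell h$ and preserves independence of $R$ and $W$. Hence $\mathcal T$ lies in the tangent space of both models, and $U(t)$ is the efficient influence function in both.

An estimator that is asymptotically linear with the efficient influence function is regular and efficient. Efficiency at each $t$, together with weak convergence to a tight limit, gives efficiency in $\ell^\infty[0,\tau]$ (van der Vaart, 1998, Lemma 25.23 and Theorem 25.48). This proves (a).

*Step 5: optimality in Case II.* Write $\Gamma=\Gamma(t,t)$, which is positive when $0<G_1(t)<1$. Define
$$h_n(x)=(n\log n)^{-1/2}\{\psi_t(x)-G_1(t)\}\,I(u>u_n)/\gamma(u),$$
so that $\sup|h_n|=O\{(\log n)^{-1/4}\}$. Obtain $P_{n,\theta}$ by reweighting the law of $(T_1,T_2)$ in proportion to $1+\theta h_n(X)$.

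Give the statistician the full vectors $(T_1,T_2,R,C)$ of the recruited subjects, which can only help. The likelihood ratio of one vector is $(1+\theta h_n)/(1+\theta Eh_n)$, and $X$ has law $\gamma F$ under $P$. Since $\gamma\sim y$ at $R_L$, (S.15) gives
$$nEh_n^2\to\Gamma,\qquad n(Eh_n)^2\to0,\qquad\sqrt{n/\log n}\,\{G_{n,\theta}(t)-G_1(t)\}\to\theta\Gamma.$$
By Taylor expansion, the log-likelihood ratio of the sample is $\theta\mathcal S_n-\theta^2\Gamma/2+o_P(1)$, where $\mathcal S_n=\sum_i\{h_n(X_i)-Eh_n\}\to N(0,\Gamma)$.

This family is locally asymptotically normal with information $\Gamma$, and the rescaled parameter has derivative $\Gamma$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk below by that of a centered normal variable with variance $\Gamma^2/\Gamma=\Gamma$. This is (5).

Finally, (S.5) and Proposition S1(c) give
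$$E\{D_{\mathcal C}(t)h_n(X)\}=\int_{u>u_n}\psi_t^\circ h_n^\circ\,dF=\operatorname{Cov}_F(\psi_t,h_n)+o(n^{-1/2}).$$
By the Lindeberg theorem, $\sqrt{n/\log n}\{\widehat G_1(t)-G_1(t)\}$ and $\mathcal S_n$ are jointly asymptotically normal with covariance $\Gamma$. By Le Cam's third lemma, $\sqrt{n/\log n}\{\widehat G_1(t)-G_{n,\theta}(t)\}\to N(0,\Gamma)$ under each $P_{n,\theta}$. This gives equality in (5). ∎

## S2. Proof of Theorem 2

(a) With probability tending to one, $\widehat y(\tau)>0$. On that event,
$$\widetilde G_1(t)-G_1(t)=\int\psi_t^\circ\widehat S\,d(\widehat\Lambda-\Lambda).$$
The integral over $\{\gamma\le\eta\}$ has absolute mean at most $KF(\gamma\le\eta)$. On the complement, write
$$\widehat\Lambda-\Lambda=I(\widehat y>0)\widehat M/\widehat y-I(\widehat y=0)\Lambda.$$
Since $n\widehat y$ is binomial, $E\{I(\widehat y>0)/\widehat y\}\le2/y$ and $P(\widehat y=0)\le1/(ny)$. By (S.1), (S.2) and the Cauchy–Schwarz inequality, this part has second moment at most $Kn^{-1}\int_{\gamma>\eta}\gamma^{-1}dF$. Optimizing over $\eta$ proves the first claim.

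For the second claim, use (S.14) with $\mathcal C=\{\gamma>\eta\}$. The expected supremum of an empirical process is bounded by a constant times its bracketing integral up to the $L_2$ norm of the envelope (van der Vaart, 1998, Corollary 19.35). This gives $E\sup_t|\mathbb P_nD_{\mathcal C}(t)|\le K\{m_{\mathcal C}(\tau)/n\}^{1/2}$, and hence $E\sup_t|\mathbb P_nD(t)|\le Kr_n$. Since $\gamma$ is bounded, $n^{-1/2}=O(r_n)$. The claim follows from (S.13) and Step 2.

(b) We combine Le Cam's two-point method with the Baire category theorem. For large $n$, continuity lets us choose $\eta_n\to0$ so that $p_n=I_{\mathcal E}\min(1,\eta_n/\gamma)$ satisfies $F(\gamma p_n^2)=1/n$. Then $Fp_n\to0$, and
$$\frac1n\le\eta_nFp_n,\qquad Fp_n=F(\mathcal E\cap\{\gamma\le\eta_n\})+\eta_n\int_{\mathcal E\cap\{\gamma>\eta_n\}}\frac{dF}\gamma.$$
At $\eta=\eta_n$, each term in the definition of $r_n(\mathcal E)$ is therefore at most $Fp_n$. So $r_n(\mathcal E)\le2Fp_n$.

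For $f\in\Theta(\mathcal E)$ and $\theta\in(0,1)$, define
$$f_n^\pm=(1-\theta p_n)f\pm\theta p_n(\psi_t-\tfrac12).$$
These functions belong to $\Theta(\mathcal E)$ and converge to $f$ in $L_1(F)$. For any $f'\in\Theta(\mathcal E)$, a full recruited vector has density $(1+f')/(1+Ef')\in[1/3,3]$ relative to $P$. The chi-squared divergence between the laws indexed by $f_n^+$ and $f_n^-$ is thus at most
$$KE(f_n^+-f_n^-)^2=K\theta^2/n,$$
with $K$ absolute. Fix $\theta$ so small that their $n$-fold products are within total variation distance $1/4$.

Put $c_0=\min\{G_1(t),1-G_1(t)\}$. Every $G_{f'}(t)$ lies in $[c_0/3,1-c_0/3]$, so
$$G_{f_n^+}(t)-G_{f_n^-}(t)=\frac{\theta F\{|\psi_t-G_{f_n^-}(t)|\,p_n\}}{1+Ff_n^+}\ge\frac{\theta c_0}9\,r_n(\mathcal E).$$

Take $c=\theta c_0/20$, and suppose the assertion fails. Then $\Theta(\mathcal E)$ is the union over $j$ of the sets
$$\Theta_j=\big\{f:P_f\{|\check G_n-G_f(t)|>c\,r_n(\mathcal E)\}\le1/4\text{ for all }n\ge j\big\}.$$
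The space $\Theta(\mathcal E)$ is complete in $L_1(F)$. The map $f\mapsto G_f(t)$ is continuous, and $f\mapsto P_f$ is continuous in total variation. By Fatou's lemma, each $\Theta_j$ is closed. By the Baire theorem, some $\Theta_j$ has an interior point $f$, so $f_n^\pm\in\Theta_j$ for large $n$.

The two events $\{|\check G_n-G_{f_n^\pm}(t)|\le c\,r_n(\mathcal E)\}$ are disjoint, and each has probability at least $3/4$ under its own law. This contradicts the total variation bound.

(c) If the integral is finite, let $\eta\downarrow0$ in the definition of $r_n(\mathcal E)$. Otherwise $F(\mathcal E\cap\{\gamma\le\eta_0\})>0$ for every $\eta_0>0$, and
$$\sqrt n\,r_n(\mathcal E)\ge\min\Big\{\sqrt n\,F(\mathcal E\cap\{\gamma\le\eta_0\}),\ \Big(\int_{\mathcal E\cap\{\gamma>\eta_0\}}\frac{dF}\gamma\Big)^{1/2}\Big\}.$$
Let $n\to\infty$ and then $\eta_0\downarrow0$. ∎

## S3. Proof of Theorem 3

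Let $L_n=1$ in Case I and $L_n=\log n$ in Case II, and take $\mathcal C$ as in Step 3. For bounded $f$,
$$\int fy^{-2}\,d\widehat N=\int_{\mathcal C}fy^{-1}\,d\Lambda+o_P(L_n).\tag{S.16}$$
In Case I this is the law of large numbers. In Case II, the expected number of complete records with $V\le u_n$ is $O\{(\log n)^{-1/2}\}$. The integral over $\mathcal C$ has variance at most
$$Kn^{-1}(u_n-R_L)^{-2}\int_{\mathcal C}y^{-1}d\Lambda=O\{(\log n)^{3/2}\}=o(L_n^2).$$
This proves (S.16).

Put $D^*(t)=\Delta\psi_t^\circ(X)S(V)/y(V)$. By Proposition S4 and (S.16), $\mathbb P_n\{\widehat D(t)-D^*(t)\}^2=o_P(L_n)$. By Step 1 and Proposition S5(c), $\mathbb P_n(\langle\widehat\beta_t,\widehat z\rangle-\langle\beta_t,z^*\rangle)^2=o_P(1)$. By (S.4) and (S.12), $\langle\beta_t,z^*\rangle\to g_t^*$ in $L_2(P)$. Therefore
$$\mathbb P_n\{\widehat U(t)-D^*(t)+g_t^*\}^2=o_P(L_n).$$
It follows that $L_n^{-1}\mathbb P_n\{\widehat U(s)\widehat U(t)\}\to\Gamma(s,t)$ in probability. In Case I this uses the isometry (S.4). In Case II, $g_t^*$ is negligible and (S.15)–(S.16) apply.

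If $0<G_1(t)<1$, then $\Gamma(t,t)>0$. This follows from $E\{U(t)\psi_t(X)\}=\operatorname{Var}_F(\psi_t)$ in Case I, and from (4) in Case II. The pointwise statement follows.

Given the data, $\mathbb G_n^*(t)=(nL_n)^{-1/2}\sum_i\omega_i\widehat U_i(t)$ is a Gaussian process whose covariances converge to $\Gamma$. The matrix in (2) is a contraction. Hence, for $s\le t$, the conditional variance of $\mathbb G_n^*(t)-\mathbb G_n^*(s)$ is at most
$$L_n^{-1}\mathbb P_n\{\widehat D(t)-\widehat D(s)\}^2\le\widehat m(t)-\widehat m(s),\qquad\widehat m(t)=L_n^{-1}\int(\psi_t+\widehat e_t)\,\widehat y^{-2}\,d\widehat N.$$
By Proposition S4, (S.16) and monotonicity, $\widehat m$ converges uniformly in probability to the continuous limit of $m_{\mathcal C}/L_n$.

Let $\widehat\eta^2=\sup_{|t-s|\le\delta}|\widehat m(t)-\widehat m(s)|$. Dudley's entropy bound gives
$$E\Big\{\sup_{|t-s|\le\delta}|\mathbb G_n^*(t)-\mathbb G_n^*(s)|\ \Big|\ \text{data}\Big\}\le K\int_0^{\widehat\eta}\sqrt{\log\{2+\widehat m(\tau)/\epsilon^2\}}\,d\epsilon.$$
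The right side tends to zero in probability as $n\to\infty$ and then $\delta\downarrow0$. Thus $\mathbb G_n^*\rightsquigarrow\mathbb G$ conditionally, in probability.

If $G_1(\tau)>0$, then $0<G_1(t)<1$ for some $t$, so $\mathbb G$ is nondegenerate. The supremum norm of a nondegenerate continuous centered Gaussian process has a continuous distribution. The coverage statement follows, since the factor $L_n$ cancels. ∎

## S4. Proof of Proposition 1

(a) Under $P$, $W$ is independent of $(R,T_1,T_2)$. So $M_W$ is a martingale in the filtration that reveals $(R,T_1,T_2)$ at the outset. Define
$$\zeta=\int\varphi(s)\,I(R_U\vee T_1<R+s<\tau)\,dM_W(s).$$
The function $\varphi$ is bounded, $\zeta$ is a function of the record, and $E\zeta^2$ is the stated lower bound.

Since $E(\zeta\mid R,T_1,T_2)=0$, the variable $\zeta$ is orthogonal to every $\dot\ell h$, and hence to $U(t)\in\mathcal T$. We may assume that $U^{ZG}(t)\in L_2(P)$, since otherwise there is nothing to prove. Apart from $\pm\int\varphi\,dM_W$, its terms are determined by follow-up time $(R_U\vee T_1)-R$, so their sum is orthogonal to $\zeta$. Thus $|E[\{U^{ZG}(t)-U(t)\}\zeta]|=E\zeta^2$. The Cauchy–Schwarz inequality gives (a).

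(b) Let $R$ be uniform on $[R_L,R_U]$, let $W$ be uniform on $[0,2\tau]$, and let $T_2$ have a density supported beyond $3\tau$. Fix $t\in(R_U,\tau)$. Let $T_1$ be uniform on $[0,t]$ with probability $p$, and infinite otherwise. Case I and the assumptions of ZG hold, and
$$\Gamma(t,t)\le ED(t)^2=\frac{p(1-p)}{y(\tau)}\le2p(1-p).$$

No death is observed. Hence $\widehat B$ depends only on the pairs $(R_j,W_j)$, and it converges uniformly on $[0,t]$ to $B(v)=\Pr(C\ge v)\ge1/2$. Given these pairs, $\widehat G_1^{ZG}(t)$ is an average of independent terms, which are uniformly bounded with probability tending to one. By the conditional central limit theorem, any limit law of $\sqrt n\{\widehat G_1^{ZG}(t)-G_1(t)\}$ has $N(0,v_p)$ as a convolution factor, where
$$v_p=E\operatorname{Var}\{I(T_1\le C\wedge t)/B(T_1)\mid C\}.$$
Its variance is therefore at least $v_p$. As $p\uparrow1$, $v_p\to v_1$, and $v_1>0$ because $\Pr(C<t)>0$. Since $\Gamma(t,t)\to0$, the ratio is unbounded. ∎
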